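# How Small Can the Clients Be in Clustered Distributed Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustered distributed learning, $K$ clients with $n$ observations each form at most $M$ unknown clusters, and each cluster has its own $q$-sparse coefficient vector in $\mathbb R^p$. We ask how large $n$ must be for these vectors to be estimable at the oracle rate, that is, the rate available when the memberships are known. Clients in a cluster share only the minimizer of their risks. Their distributions may differ, and the working model may be misspecified. We assume light tails, strongly convex risks, cluster sizes of order at least $K/M$, and that $K$ exceeds a polynomial in $M$, $q$ and $\log(pn)$.

For the squared and logistic losses, we obtain two sharp answers. If the separation between clusters is a constant at most $1/4$ and $M\le p$, the critical local sample size has order $\min(M,\log K)$. If $M$ is fixed, the clusters are allowed to be close, and $2\le q\le\sqrt p$, the oracle rate is attainable exactly when $n\ge 2M-1$ and the separation is at least of order $n^{-1/2}$. Thus, oracle accuracy is possible even when no client can fit its own model and the memberships cannot all be recovered. The upper bounds hold for general smooth losses and use products of gradients to cancel misclassification bias. Our estimators include an exhaustive search, so the results concern statistical feasibility.

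## 1 Introduction

Data held by many sources, or clients, are seldom homogeneous enough for a single model, and the sources are often too small to support one model each. Clustered learning groups the clients and fits one model per group. Its promise is that each model can be estimated as accurately as if the groups had been known.

Chen, Zhang, Ma and Fang (2022) developed this idea for sparse regression with a general loss. Their integrative clustered regression (ICR) method combines local gradients and Hessians through sparsity and fusion penalties. They showed that the oracle estimator is a local minimizer of the resulting objective. With $M$ balanced clusters at distance $d$, their conditions require $n\gg q^4\log p$ and $nd^2\gg Mq$. Every client must therefore be able to estimate its own model. In their application, however, the smallest client has 60 observations and 105 covariates. Such clients have the most to gain from clustering.

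Related guarantees also let the local sample size grow. The iterative algorithm of Ghosh et al. (2020) has, in the linear model, an error term of the form $e^{-cn}$ caused by misclassification, and its analysis takes $n$ at least of order $\log K$. The oracle theory for grouped panels lets the panel length diverge (Bonhomme and Manresa, 2015). Kong et al. (2020) and Jain et al. (2023) gave efficient algorithms for mixed linear regression from small batches, but some batches must grow as the target error shrinks.

A bounded $n$ is known to suffice when all clients in a cluster have the same distribution. The data then follow a finite mixture, which is identified by $2M-1$ observations per client (Teicher, 1963; Rabani et al., 2014; Vandermeulen and Scott, 2019). Three observations suffice if the $M$ distributions are linearly independent (Allman et al., 2009; Vandermeulen and Scott, 2019). These results do not cover client-specific covariate and noise distributions, under which the mixture can have $K$ components.

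In this article, clients in a cluster share only their risk minimizer. We work under Conditions (C1)–(C5) below, which include $K\gtrsim M^2q\log(pnM)$, and make three contributions.

First, the oracle rate and the number of clusters are attainable when $nd^2\gtrsim\min(M,\log K)$, with constants free of $M$ (Theorem 1). The main tool is a signed weight. At the true centers, it is close to one on a given cluster and has mean exactly zero on every other cluster.

Second, for fixed $M$, consistent estimation needs only $n\ge2M-1$ and no separation. The oracle rate follows once $nd^2$ is bounded away from zero (Theorem 2).

Third, we prove converses for the squared and logistic losses. If $n+2\le\min(M,p)$, every estimator has worst-case error at least $e^{-Cn}$, however large $K$ is, even at separation $1/4$ (Theorem 3). This bound uses misspecified working models. Thus, when distributions vary within clusters, even well-separated clusters can require of order $M$ observations per client. Theorem 4 gives the converses for fixed $M$, and Corollaries 1 and 2 state the resulting thresholds with their precise conditions.

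Section 2 describes the model and the method. Section 3 presents the theory, and Section 4 lists what remains open. The proofs are in Appendix A. The article contains no numerical study.

## 2 Methods

### 2.1 Clustered Learning with Small Clients

There are $K$ independent clients. Client $k$ holds $n$ independent observations $(x,y)$ from a distribution $P_k$, where $x\in\mathbb R^p$. Let $N=nK$. For a loss $f(x^\top\theta,y)$ with derivative $f'$ in its first argument, define
$$
g(\theta)=f'(x^\top\theta,y)\,x,\qquad G_k(\theta)=\mathbb E_{P_k}\,g(\theta).
$$
The coefficient vector $\theta^{*(k)}$ of client $k$ solves $G_k(\theta^{*(k)})=0$. Its distinct values form the set of centers $\Psi=\{\psi_1,\psi_2,\dots\}$, and $\mathcal G_m=\{k:\theta^{*(k)}=\psi_m\}$ is the $m$th cluster. Only an upper bound $M\ge2$ on $|\Psi|$ is given. We write $\mathbb B$ for the Euclidean unit ball and $\Theta_q$ for its vectors with at most $q$ nonzero entries.

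For bounded $n$, an assignment rule generally misclassifies a positive fraction of the clients, and pooling the assigned clients creates a bias that persists as $K$ grows. To remove it, let $\bar g_1,\dots,\bar g_J$ be averages of $g$ over disjoint blocks of one client's sample. For fixed points $\theta_t$ and directions $u_t$,
$$
\mathbb E\prod_{t=1}^J u_t^\top\bar g_t(\theta_t)=\prod_{t=1}^J u_t^\top G_k(\theta_t). \tag{1}
$$
The right side vanishes whenever one of the $\theta_t$ is the client's center, regardless of the other features of $P_k$. This is analogous to the use of vanishing polynomials in subspace clustering (Vidal et al., 2005).

The plain product in (1) suffices for fixed $M$. For growing $M$, its mean can vary by a factor exponential in $M$ within a cluster. The weight constructed next keeps the zeros of (1) and is nearly constant on the cluster of interest.

### 2.2 Computational Algorithm

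Each client forms four disjoint folds of size $\lfloor n/4\rfloor$. On a fold with average gradient $\bar g$, the client *prefers $\theta$ to $\theta'$* if
$$
(\theta'-\theta)^\top\bar g\{(\theta+\theta')/2\}>0 .
$$
It cannot prefer each of two points to the other. The tuning constants below are specified in Section 3.1.

**Step 1.** Use the first folds. Take a smallest $c_0\delta$-net $\mathcal N\subset\Theta_q$ of $\Theta_q$. Call $\theta\in\mathcal N$ *supported* if there is a set of at least $K/(\kappa M)$ clients with the following property: for each $\theta'\in\mathcal N$ with $\|\theta'-\theta\|\ge\delta$, at most $K/(4\kappa M^2)$ of these clients fail to prefer $\theta$ to $\theta'$. Let $\widetilde\Psi=\{\theta_1,\dots,\theta_{\widehat M}\}$ be a maximal set of supported points with pairwise distances at least $2\delta$.

**Step 2.** Independently assign each client to at most one of the rounds $r=1,\dots,R$, choosing round $r$ with probability $K_r/K$. Let $I_r$ be the set of clients in round $r$.

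**Step 3.** For $r=1,\dots,R$, carry out the following for every $m\le\widehat M$, using the current centers.

*Step 3.1.* For $k\in I_r$, set $\chi_{km}=1$ if, on its second fold, client $k$ prefers $\theta_m$ to every other center. Otherwise set $\chi_{km}=0$.

*Step 3.2.* If $M>\log K$ or $\widehat M=1$, set $V_{km}=1$. Otherwise, split the third fold into $T$ equal blocks, discarding any remainder, with average gradients $\bar g_1,\dots,\bar g_T$. List the indices other than $m$ as $l_1,\dots,l_J$, and compute
$$
\phi_{t,l}=\frac{(\theta_l-\theta_m)^\top\bar g_t(\theta_l)}{4L\|\theta_l-\theta_m\|^2},\qquad
V_{km}=\sum_{0=t_0<t_1<\dots<t_J\le T}\ \prod_{i=1}^J\Big\{\phi_{t_i,l_i}\prod_{t_{i-1}<t<t_i}(1-\phi_{t,l_i})\Big\}. \tag{2}
$$

*Step 3.3.* Let $h_{km}=\chi_{km}V_{km}$, and let $\bar g^{(k)}$ be the average gradient on the fourth fold of client $k$. Update all centers simultaneously by
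$$
\theta_m\leftarrow \mathrm{Proj}_{\mathbb B}\,\mathrm{HT}_{q'}\bigg\{\theta_m-\varsigma\,\frac{\sum_{k\in I_r}h_{km}\,\bar g^{(k)}(\theta_m)}{\max(1,\sum_{k\in I_r}\chi_{km})}\bigg\}, \tag{3}
$$
where $\mathrm{HT}_{q'}$ keeps the $q'$ entries of largest magnitude.

The output $\widehat\Psi$ is the final set of centers. If $\widetilde\Psi$ is empty or two current centers coincide, the output is $\{0\}$.

**Remark 1.** To interpret (2), put a unit mass at position $0$ of the path $0,1,\dots,J$. At time $t$, move a fraction $\phi_{t,l_i}$ of the mass at position $i-1$ to position $i$, for every $i$. Then $V_{km}$ is the mass at position $J$ after $T$ steps, and it takes $O(M^2)$ operations to compute from the $\phi_{t,l}$. For a client in cluster $m$, all fractions have positive means, and almost all the mass arrives. For a client in another cluster, one gate has mean zero at the true centers, so the expected arriving mass is zero. The fractions can be negative, which permits this cancellation.

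The identity in (2) amounts to truncating a product of geometric series by total degree, a device used by Sherstov (2013) for robust polynomials. Step 3 adds this weight to an iteration in the style of Ghosh et al. (2020), with thresholding as in Jain et al. (2014). Step 1 borrows from tournament estimators (Lugosi and Mendelson, 2020) and list decoding (Steinhardt et al., 2018).

**Remark 2.** For the squared loss, each block gradient is an affine function of $\theta$. The server can then run the whole procedure after a single transmission of $O(M)$ gradient–Hessian pairs per client, the type of summary used by ICR. Other losses require gradient queries. We make no privacy claim, since summaries of very small blocks can reveal records. Steps 2 and 3 take polynomial time, whereas Step 1 is an exhaustive search.

## 3 Theoretical Properties

### 3.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $e_l$ for the coordinate vectors, and $\mathsf H$ for the Hausdorff distance between finite sets. The sub-Gaussian norm of a random variable is $\|X\|_{\rm sg}=\sup_{j\ge1}j^{-1/2}(\mathbb E|X|^j)^{1/j}$. For a random vector, it is the supremum of this norm over unit projections. Let
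$$
s=q\log(pM),\qquad \varepsilon_N=\sqrt{Ms/N}.
$$
We call $\varepsilon_N$ the *oracle rate*. For $M\le p$, it is the usual rate for a $q$-sparse model fitted to $N/M$ observations (Raskutti et al., 2011).

With $\kappa\ge1$ the constant in the conditions below, the algorithm uses
$$
L=4\kappa^3,\quad c_0=\frac1{64\kappa L},\quad \varsigma=\frac1{2\kappa L^2},\quad \lambda=\frac{\varsigma}{16\kappa},\quad q'=\lceil(1+\lambda^{-2})q\rceil,
$$
$$
\delta=C_1\sqrt{\log M/n},\qquad T=C_2M,\qquad K_r=C_3Ms(1-\lambda)^{-2(r-1)}.
$$
Here $R$ is the largest integer with $\sum_{r\le R}K_r\le K$. The integers $C_1,C_2,C_3$, and then $C_0$, are sufficiently large and depend only on $\kappa$. Generic positive constants $c,C$ depend only on $\kappa$ unless stated otherwise.

### 3.2 Attainable Rates

We assume the following conditions for every client.

**(C1)** $\|x\|_\infty\le\kappa$ and $\|x\|_{\rm sg}\le\kappa$.

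**(C2)** $f'(\cdot,y)$ is $\kappa$-Lipschitz, and $\|f'(x^\top\theta^{*(k)},y)\|_{\rm sg}\le\kappa$.

**(C3)** $G_k(\theta^{*(k)})=0$, and $(\theta-\theta^{*(k)})^\top G_k(\theta)\ge\kappa^{-1}\|\theta-\theta^{*(k)}\|^2$ for all $\theta\in\mathbb B$.

**(C4)** $\Psi\subset\Theta_q$ has at most $M$ elements, with pairwise distances at least $d\in[0,1]$. Every cluster has at least $K/(\kappa M)$ clients.

**(C5)** $K\ge C_0M^2q\log(pnM)$.

Conditions (C1) and (C2) are tail and smoothness conditions similar to those of Chen et al. (2022), although (C1) also requires sub-Gaussian projections. Condition (C3) holds when the population risk is strongly convex on $\mathbb B$ and stationary at $\theta^{*(k)}$. Condition (C4) allows the clusters to have different supports. Condition (C5) places us in the regime of many clients, which the ICR theory does not require. In exchange, no local estimator needs to be consistent.

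**Theorem 1.** *Suppose that (C1)–(C5) hold and*
$$
nd^2\ge C_0\min(M,\log K).
$$
*Then, with probability at least $0.9$, the estimator of Section 2.2 satisfies*
$$
|\widehat\Psi|=|\Psi|\qquad\text{and}\qquad \mathsf H(\widehat\Psi,\Psi)\le C\varepsilon_N .
$$

The procedure uses neither $d$ nor the true number of clusters. Thresholding its output at $C\varepsilon_N$ recovers all supports if the nonzero coefficients exceed $2C\varepsilon_N$ in magnitude. The level $0.9$ can be replaced by any fixed level below one by changing the constants.

Theorem 1 covers settings where clustering consistency is impossible. For example, let $x$ and $y$ be signs, and let each client independently have $\Pr(y=x\mid x)$ equal to $1/3$ or $2/3$, with equal probabilities. Both labels then have posterior probability at least $(1+2^n)^{-1}$. Any rule recovers the partition with probability at most $2\exp\{-K/(1+2^n)\}$, which tends to zero for fixed $n$.

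For fixed $M$, both the sample size and the separation can be reduced further.

**Theorem 2.** *Suppose that (C1)–(C5) hold and $n\ge2M-1$. There is an estimator, depending on $(\kappa,M,q,d)$, such that with probability at least $0.9$,*
$$
\mathsf H(\widehat\Psi,\Psi)\le C_M\min\bigg[\frac1{\sqrt n}\Big(\frac sK\Big)^{1/(4M-2)},\ \sqrt{\frac sN}\,\max\big\{1,(nd^2)^{-(M-1)}\big\}\bigg].
$$
*Here $C_M$ depends only on $\kappa$ and $M$, and the second term is infinite when $d=0$.*

For instance, two clusters at constant separation can be estimated at the oracle rate from three observations per client, in any dimension satisfying (C5). The exponent $1/(4M-2)$ is known from parametric finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Theorem 2 shows that it remains attainable when every client has its own unknown distribution.

### 3.3 Lower Bounds and Critical Sample Sizes

Let $\mathcal R$ be the infimum of all $\epsilon$ for which some estimator satisfies $\Pr\{\mathsf H(\widehat\Psi,\Psi)\le\epsilon\}\ge0.9$ under every $(P_1,\dots,P_K)$ obeying (C1)–(C4). The estimator may use all raw data.

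Throughout this subsection, $f(a,y)$ is either the squared loss $(y-a)^2/2$ or the logistic loss $\log(1+e^{-ya})$ with $y=\pm1$. We assume (C5) and $\kappa\ge\kappa_0$, where $\kappa_0$ is an absolute constant.

**Theorem 3.** *If $d\le1/4$ and $n+2\le\min(M,p)$, then $\mathcal R\ge e^{-Cn}$ for an absolute constant $C$.*

The bound does not improve with $K$. The proof constructs two populations of clients with different centers but exactly the same distribution of local samples. All centers have at most one nonzero entry. Some clients have misspecified working models, as (C3) permits.

**Corollary 1.** *Fix $d\in(0,1/4]$. Suppose that $M\le p$ and $K\ge C_0\{Mq\log(pnM)\}^2$. There are constants $c,C>0$, depending only on $\kappa$ and $d$, such that*
$$
\mathcal R\le C\varepsilon_N\ \text{ if } n\ge C\min(M,\log K),\qquad
\mathcal R\ge K^{1/8}\varepsilon_N\ \text{ if } n\le c\min(M,\log K).
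$$

The two terms in the minimum have different explanations. With of order $\log K$ observations, misclassification becomes negligible. With of order $M$ observations, its effect can be cancelled. Below both thresholds, every method loses a polynomial factor.

**Theorem 4.** *There is $c_M>0$, depending only on $M$, for which the following hold.*

*(a) If $n\le2M-2$ and $d\le1/(6M)$, then $\mathcal R\ge c_M$.*

*(b) If $nd^2\le(6M)^{-2}$, then*
$$
\mathcal R\ge c_M\min\big\{n^{-1/2}K^{-1/(4M-2)},\ N^{-1/2}(nd^2)^{-(M-1)}\big\}.
$$

*(c) If $2\le q\le\sqrt p$ and $\sqrt{qs/K}\le nd^2\le(6M)^{-2}$, then $\mathcal R\ge c_M\,\varepsilon_N/\sqrt{nd^2}$.*

Parts (a) and (b) adapt the moment-matching arguments from the mixture literature cited above. For fixed $M$ and bounded $p$, part (b) matches Theorem 2 wherever both apply.

**Corollary 2.** *Fix $M$, and consider a sequence of problems with $2\le q\le\sqrt p$, $d\le1/(6M)$ and $K/(qs)\to\infty$. Then $\mathcal R=O(\varepsilon_N)$ if and only if $n\ge2M-1$ eventually and $\liminf nd^2>0$.*

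## 4 Conclusion

When clients are numerous and share only their risk minimizers, the local sample size needed for oracle accuracy is governed by the number and separation of the clusters. The cost of dimension and sparsity can be paid through the number of clients. Under the conditions of Corollaries 1 and 2, the critical size has order $\min(M,\log K)$ at fixed separation. For fixed $M$, the requirements are exactly $n\ge2M-1$ and $nd^2\gtrsim1$.

Several questions remain open. We do not know the sharp threshold when $d\to0$ and $M\to\infty$ together, or the best dependence on $s$ in Theorem 2 when $nd^2\to0$. Theorem 3 does not rule out a smaller threshold for correctly specified models. Finally, a polynomial-time replacement for Step 1 with the guarantee of Lemma 2 would make the estimator of Theorem 1 computationally efficient.

## Appendix A

We first give four lemmas and then prove the theorems and corollaries.

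**Lemma 1.** *Consider a client satisfying (C1)–(C3), with center $\psi\in\mathbb B$ and population gradient $G$. Let $\bar g$ be an average over $b$ observations, and let $\theta,\theta',u\in\mathbb B$.*

*(a) $\|u^\top\{\bar g(\theta)-\bar g(\theta')\}\|_{L^2}\le L\|\theta-\theta'\|$. In particular, $\|G(\theta)\|\le L\|\theta-\psi\|$.*

*(b) The variance of $u^\top\bar g(\theta)$ is at most $C/b$. Each coordinate of $\bar g(\theta)-G(\theta)$ has sub-Gaussian norm at most $C/\sqrt b$.*

*(c) If $\|\theta-\psi\|\le4c_0\|\theta'-\theta\|$, then*
$$
(2\kappa)^{-1}\|\theta'-\theta\|^2\le(\theta'-\theta)^\top G(\theta')\le2L\|\theta'-\theta\|^2 .
$$

*(d) If $\|\theta-\psi\|\le2c_0\|\theta'-\theta\|$, the client fails to prefer $\theta$ to $\theta'$ with probability at most $2\exp(-cb\|\theta'-\theta\|^2)$.*

**Proof.** Part (a) follows from the Cauchy–Schwarz inequality and
$$
|u^\top\{g(\theta)-g(\theta')\}|\le\kappa\,|u^\top x|\,|x^\top(\theta-\theta')|.
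$$
By (C1) and (C2), $\|f'(x^\top\theta,y)\|_{\rm sg}\le C$. Hence the coordinates of $g(\theta)$ are sub-Gaussian and $u^\top g(\theta)$ is sub-exponential, with bounded norms. This gives (b).

For (c), let $\Delta=\|\theta'-\theta\|$. Then $\|\theta'-\psi\|$ lies between $(1-4c_0)\Delta$ and $(1+4c_0)\Delta$. The upper bound follows from (a). The lower bound follows from
$$
(\theta'-\theta)^\top G(\theta')\ge\kappa^{-1}\|\theta'-\psi\|^2-L\|\theta-\psi\|\,\|\theta'-\psi\|.
$$
For (d), assume $\Delta>0$ and apply (c) to $\theta$ and the midpoint $\vartheta=(\theta+\theta')/2$. The mean of $\Delta^{-1}(\theta'-\theta)^\top\bar g(\vartheta)$ is at least $\Delta/(4\kappa)$. Since $\Delta\le2$, Bernstein's inequality gives the claim. $\square$

**Lemma 2.** *Under (C1)–(C5) and $n\ge4$, with probability at least $0.99$, Step 1 gives $1\le|\widetilde\Psi|\le|\Psi|$ and $\mathsf H(\widetilde\Psi,\Psi)\le3\delta$.*

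**Proof.** Put $\gamma=1/(4\kappa M^2)$, and choose $\bar\psi_m\in\mathcal N$ within $c_0\delta$ of $\psi_m$. Fix $\theta'\in\mathcal N$ with $\|\theta'-\bar\psi_m\|\ge\delta$. By Lemma 1(d), each client in $\mathcal G_m$ fails to prefer $\bar\psi_m$ to $\theta'$ with probability at most $2M^{-cC_1^2}\le\gamma/6$. By Chernoff's bound, more than $\gamma K$ of them fail with probability at most $2^{-\gamma K}$.

Since $\log|\mathcal N|\le Cq\log(pnM)$, Condition (C5) and a union bound show that, with probability at least $0.99$, this happens for no pair $(m,\theta')$. We work on that event.

Each $\bar\psi_m$ is supported by $\mathcal G_m$. Suppose that a point $\theta$, supported by a set $I$, is at distance at least $\delta$ from every $\bar\psi_m$. Each client in $I\cap\mathcal G_m$ fails at least one of the two opposite comparisons between $\theta$ and $\bar\psi_m$. Thus $|I\cap\mathcal G_m|\le2\gamma K$ and $|I|\le K/(2\kappa M)$, a contradiction.

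Every supported point therefore lies in an open ball of radius $\delta$ around some $\bar\psi_m$. Each such ball contains at most one point of $\widetilde\Psi$. By maximality, each $\bar\psi_m$ is within $2\delta$ of $\widetilde\Psi$. Both claims follow. $\square$

**Lemma 3.** *Fix $\eta\in(0,1)$. The constant $C_2$, and then $C_0$, can be chosen so that the following holds under the assumptions of Theorem 1. Let $\theta_1,\dots,\theta_{|\Psi|}\in\mathbb B$ be fixed, with $\rho=\max_m\|\theta_m-\psi_m\|\le c_0d$. For $k\in\mathcal G_m$,*
$$
\mathbb E(h_{km}-1)^2\le(\eta/M)^2. \tag{A.1}
$$
*For $k\in\mathcal G_j$ with $j\ne m$, and $D=\|\psi_j-\psi_m\|$,*
$$
\mathbb Eh_{km}^2\le\frac{(\eta/M)^2}{nD^2},\qquad |\mathbb Eh_{km}|\le\frac\eta M\cdot\frac{\rho+N^{-1/2}}D. \tag{A.2}
$$

**Proof.** Distances between the $\theta_l$ are at least half those between the corresponding centers. Lemma 1(d) gives
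$$
\Pr(\chi_{km}=0)\le2Me^{-cnd^2}\quad(k\in\mathcal G_m),\qquad
\Pr(\chi_{km}=1)\le2e^{-cnD^2}\quad(k\in\mathcal G_j). \tag{A.3}
$$
Also, $nd^2\ge C_0\log M$ because $K\ge M$. The case $|\Psi|=1$ is trivial. If $M>\log K$, then $h_{km}=\chi_{km}$ and $nD^2\ge nd^2\ge C_0\log K$, so (A.3) implies all the claims. We therefore assume $M\le\log K$, so that $nd^2\ge C_0M$.

Let $c_1=1/(16\kappa L)$. By Lemma 1(b), every $\phi_{t,l}$ has standard deviation at most $C\sqrt{T/(nd^2)}\le C\sqrt{C_2/C_0}$. We take $C_0$ large enough that this is at most $c_1$.

First let $k\in\mathcal G_m$. Lemma 1(c) gives $2c_1\le\mathbb E\phi_{t,l}\le1/2$. Hence
$$
\|\phi_{t,l}\|_{L^2}\le1,\qquad \|1-\phi_{t,l}\|_{L^2}\le1-c_1 .
$$
The recursion in Remark 1 preserves total mass for arbitrary real fractions. Thus $1-V_{km}$ is the sum of the weights of the paths that make fewer than $J$ moves. There are $\binom Ti$ paths with $i<J$ moves. The weight of each is a product of $T$ independent factors, of which $i$ have the form $\phi_{t,l}$ and the rest have the form $1-\phi_{t,l}$. By Minkowski's inequality,
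$$
\|1-V_{km}\|_{L^2}\le\sum_{i<M}\binom Ti(1-c_1)^{T-i}
\le\big\{eC_2(1-c_1)^{C_2-1}\big\}^M\le\frac\eta{2M}
$$
for large $C_2$. Since $h_{km}-1=\chi_{km}(V_{km}-1)+(\chi_{km}-1)$, this and (A.3) prove (A.1).

Now let $k\in\mathcal G_j$. We have $\|\theta_l-\psi_j\|\le\|\theta_l-\theta_m\|+2D$, so Lemma 1(a) gives $|\mathbb E\phi_{t,l}|\le1/4+D/d$. Every factor in (2) therefore has $L^2$ norm at most $3D/d$.

There are at most $2^T$ terms in (2). Each is a product of at most $T$ independent factors and contains a factor $\phi_{t,j}$, for which
$$
|\mathbb E\phi_{t,j}|\le\frac{\rho}{4\|\theta_j-\theta_m\|}\le\frac\rho D .
$$
Consequently,
$$
\|V_{km}\|_{L^2}\le(6D/d)^T,\qquad |\mathbb EV_{km}|\le(\rho/D)(6D/d)^T .
$$
Since $\log(6z)\le2z^2$ for $z\ge1$, we have $(6D/d)^{2T}\le\exp(4C_2nD^2/C_0)$. The variables $\chi_{km}$ and $V_{km}$ are independent. For large $C_0$, (A.3) now yields
$$
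\mathbb Eh_{km}^2\le2e^{-cnD^2/2},\qquad |\mathbb Eh_{km}|\le2(\rho/D)e^{-cnD^2/2}.
$$
These imply (A.2), because $nD^2\ge C_0\log M$. $\square$

The next lemma supplies the distributions for the lower bounds. Let $\tau(a)=a$ for the squared loss and $\tau(a)=\tanh(a/2)$ for the logistic loss. For $y=\pm1$, $f'(a,y)$ is a fixed positive multiple of $\tau(a)-y$. Write $\beta=\tau^{-1}$. On $[-1/3,1/3]$, we have $1\le\beta'\le3$ and $|\beta|\le1$. Since $\tau$ is odd,
$$
g\{\beta(u)e_l\}\ \text{ is a fixed positive multiple of }\ (ux_l-y)\,x\qquad\text{for }x\in\{0,\pm1\}^p. \tag{A.4}
$$

Let $P^+$ be the uniform law of $(x,y)$ on $\{\pm1\}^{p+1}$. Let $P^-$ be obtained from $P^+$ by independently setting each coordinate of $x$ to zero with some specified probability. Put $\bar P=(P^++P^-)/2$. Call a probability law $P$ *regular with center $\psi\in\Theta_q$* if $1/4\le dP/d\bar P\le2$ and $\mathbb E_Pg(\psi)=0$.

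Call a finitely supported prior $\Pi$ on regular laws *admissible* if it has at most $M$ centers, these are $d$-separated, and each has prior mass at least $1/(4M)$. Write $Q_\Pi=\int P^{\otimes n}\,d\Pi(P)$.

**Lemma 4.** *Work in the setting of Section 3.3. If $P_1,\dots,P_K$ are drawn independently from an admissible prior, then with probability at least $0.99$, (C1)–(C4) hold and all centers of the prior occur. If two admissible priors have center sets $\Psi,\Psi'$ and satisfy $K\cdot\mathrm{KL}(Q_{\Pi'}\|Q_\Pi)\le0.1$, then $\mathcal R\ge\mathsf H(\Psi,\Psi')/2$.*

**Proof.** The upper density bound gives (C1) and (C2) with an absolute constant. Under $P^+$, for $\|u\|=1$ and $\theta\in\mathbb B$,
$$
\mathbb E\big[(u^\top x)^2\,1\{|x^\top\theta|>3\}\big]\le\sqrt{3/9}<0.6 .
$$
For both losses, $f''$ is positive and is bounded below on $[-3,3]$. Since $P\ge P^+/8$, the population Hessian is bounded below by an absolute positive multiple of the identity on $\mathbb B$. This gives (C3). By Chernoff's bound and (C5), every center has at least $K/(8M)$ clients with probability at least $1-Me^{-K/(32M)}\ge0.99$.

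If $\mathcal R<\mathsf H(\Psi,\Psi')/2$, there is a test between $Q_\Pi^{\otimes K}$ and $Q_{\Pi'}^{\otimes K}$ whose error probabilities sum to at most $0.22$. Pinsker's inequality bounds their total variation distance by $0.23$, so this is impossible. $\square$

### Proof of Theorem 1

Condition on the first folds and on the event in Lemma 2. For large $C_0$, we have $3\delta\le c_0d$. Hence $|\widetilde\Psi|=|\Psi|$, and the initial centers can be labeled so that their maximum error is $\rho_0\le3\delta$.

By Chernoff's bound, with probability at least $1-\sum_r2Me^{-cK_r/M}\ge0.99$, the assignment in Step 2 satisfies
$$
|I_r|\le2K_r,\qquad |I_r\cap\mathcal G_m|\ge K_r/(2\kappa M)\qquad\text{for all }r,m .
$$
Here we used $s\ge\log M$ and took $C_3$ large. We condition on such an assignment. The data used in round $r$ are independent of all earlier rounds.

**Step 1: a deterministic bound for one round.** Fix a round $r$ whose current maximum error satisfies $\rho\le c_0d$. Write $I=I_r$, $a_m=|I\cap\mathcal G_m|$ and $a=\min_ma_m$. Then $|I|/a_m\le4\kappa M$.

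By (A.3), the mean of $\sum_{k\in I}\chi_{km}$ lies in $[0.9a_m,1.1a_m]$. Let $F_r$ be the event that this sum lies in $[a_m/2,2a_m]$ for every $m$. Chernoff's bound gives $\Pr(F_r^c)\le2Me^{-cK_r/M}$.

Let $\zeta_{km}=h_{km}-1\{k\in\mathcal G_m\}$, and write
$$
\frac1{a_m}\sum_{k\in I}h_{km}\bar g^{(k)}(\theta_m)=\bar G_m+U_m+W_m,
$$
where $\bar G_m$ is the average of $G_k(\theta_m)$ over $I\cap\mathcal G_m$, and
$$
U_m=\frac1{a_m}\sum_{k\in I}\zeta_{km}G_k(\theta_m),\qquad
W_m=\frac1{a_m}\sum_{k\in I}h_{km}\{\bar g^{(k)}(\theta_m)-G_k(\theta_m)\}.
$$
On $F_r$, the update (3) multiplies this vector by a step size $\varsigma'\in[\varsigma/2,2\varsigma]$. By (C3) and Lemma 1(a),
$$
\|\theta_m-\psi_m-\varsigma'\bar G_m\|\le(1-2\varsigma'/\kappa+\varsigma'^2L^2)^{1/2}\rho\le(1-4\lambda)\rho .
$$

To handle thresholding, take any vector $v$, let $S$ be its retained coordinates, and let $A$ be the support of $\psi_m$. If $q'<p$, then $|S\setminus A|\ge q'-q$, and every entry of $v$ on $S\setminus A$ is at least as large in magnitude as every entry on $A\setminus S$. Thus $\|v_{A\setminus S}\|\le\lambda\|v_{S\setminus A}\|$, and
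$$
\|\mathrm{HT}_{q'}(v)-\psi_m\|\le(1+\lambda)\|(v-\psi_m)_{S\cup A}\| .
$$
This also holds if $q'\ge p$. Projection onto $\mathbb B$ cannot increase the error. Since $|S\cup A|\le2q'$, the new maximum error satisfies, on $F_r$,
$$
\rho^+\le(1-3\lambda)\rho+C\max_m\|U_m\|+C\sqrt q\max_m\|W_m\|_\infty . \tag{A.5}
$$

**Step 2: the random terms.** We have $\|G_k(\theta_m)\|\le L\rho$ for $k\in\mathcal G_m$. For a client whose center is at distance $D>0$ from $\psi_m$, we have $\|G_k(\theta_m)\|\le2LD$. Lemma 3 and independence across clients give
$$
\|\mathbb EU_m\|\le C\eta(\rho+N^{-1/2}),\qquad
\mathbb E\|U_m-\mathbb EU_m\|^2\le\frac{C\eta^2}{Ma_m}\Big(\rho^2+\frac1n\Big).
$$
Summing the second bound over $m$ and using $1\le a\le K$, we obtain
$$
\big\|\max_m\|U_m\|\big\|_{L^2}\le C\eta\{\rho+(na)^{-1/2}\}.
$$

The fourth folds are independent of the weights. Given the weights, each coordinate of $W_m$ is centered, with squared sub-Gaussian norm at most $C\sum_kh_{km}^2/(na_m^2)$. Moreover, $\sum_kh_{km}^2\le2a_m+2\sum_k\zeta_{km}^2$ and $\mathbb E\zeta_{km}^2\le M^{-2}$. The sub-Gaussian maximal inequality therefore gives
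$$
\mathbb E\max_m\|W_m\|_\infty^2\le\frac{C\log(pM)}n\Big(\frac1a+\sum_m\frac{|I|}{M^2a_m^2}\Big)\le\frac{C\log(pM)}{na}.
$$
The constants $C$ in (A.5) and in this step do not depend on $\eta$. We can thus fix $\eta$, depending only on $\kappa$, so that
$$
\|\rho^+1_{F_r}\|_{L^2}\le(1-2\lambda)\rho+C\epsilon_r,\qquad
\epsilon_r=\sqrt{\frac{Ms}{nK_r}}=\frac{(1-\lambda)^{r-1}}{\sqrt{C_3n}} . \tag{A.6}
$$

**Step 3: iteration.** Let $\rho_r$ be the maximum error after round $r$. Let $A_r$ be the event that $F_1,\dots,F_r$ hold and $\rho_0,\dots,\rho_{r-1}\le c_0d$. Put $E_r=\|\rho_r1_{A_r}\|_{L^2}$.

Applying (A.6) conditionally on the past gives $E_r\le(1-2\lambda)E_{r-1}+C\epsilon_r$. Hence
$$
E_r\le3\delta(1-\lambda)^{2r}+C\epsilon_r .
$$
It follows that $\sum_rE_r^2\le C\log M/n$. For large $C_3$ and $C_0$, Markov's inequality gives
$$
\Pr(A_R^c)\le\sum_r2Me^{-cK_r/M}+\sum_r\frac{E_r^2}{(c_0d)^2}\le0.02 .
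$$

The $K_r$ grow geometrically, so $K_R\ge cK$. Thus $\epsilon_R\le C\varepsilon_N$, and (C5) gives
$$
\delta(1-\lambda)^{2R}\le\frac{C\delta Ms}K\le C\varepsilon_N\sqrt{\frac{Ms\log M}K}\le C\varepsilon_N .
$$
Therefore $E_R\le C\varepsilon_N$. A final application of Markov's inequality shows that $\rho_R\le\min(C\varepsilon_N,c_0d)$ with unconditional probability at least $0.9$. On this event, the final centers are distinct, and both conclusions hold. $\square$

### Proof of Theorem 2

In this proof, constants may also depend on $M$. Let $\sigma=n^{-1/2}$ and $\varrho=\max(3\delta,\sqrt{8M/n})\le C\sigma$.

**Step 1: localization.** If $n\ge8M$, compute $\widetilde\Psi$ from the first folds, use the second folds for preferences, and split each third fold into $2M-1$ blocks. If $n<8M$, take $\widetilde\Psi=\{0\}$ and use $2M-1$ single observations as the blocks.

In both cases, the blocks have size at least $cn$. With probability at least $0.99$, we have $|\widetilde\Psi|\le M$ and $\mathsf H(\widetilde\Psi,\Psi)\le\varrho$. We condition on such a $\widetilde\Psi$. Call a model $\mathbf P=(P_1,\dots,P_K)$ *compatible* if it satisfies (C1)–(C4) and its center set is within Hausdorff distance $\varrho$ of $\widetilde\Psi$.

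For $a\in\widetilde\Psi$, let $B_a=\{\theta\in\Theta_q:\|\theta-a\|\le\varrho\}$. Let $\chi_{k,a}$ indicate that client $k$ prefers $a$ to every $a'\in\widetilde\Psi$ with $\|a'-a\|\ge C_4\sigma$, where $C_4$ is large. This requirement is vacuous if $n<8M$.

Under a compatible model, Lemma 1(d) gives
$$
\mathbb E\chi_{k,a}\ge\tfrac12\ \text{ if }\theta^{*(k)}\in B_a,\qquad
\mathbb E\chi_{k,a}\le C\exp\big(-c\|\theta^{*(k)}-a\|^2/\sigma^2\big)\ \text{ always}. \tag{A.7}
$$
For the second bound, choose $a'$ with $\theta^{*(k)}\in B_{a'}$. The bound is trivial if $\|a'-a\|<C_4\sigma$. Otherwise, apply Lemma 1(d) to the preference for $a'$ over $a$.

**Step 2: uniform estimation of product moments.** An index $\omega$ consists of an integer $1\le J\le2M-1$, anchors $a_0,\dots,a_J\in\widetilde\Psi$, nodes $\theta_t\in B_{a_t}$ and directions $u_t\in\Theta_{2q}$, for $t=1,\dots,J$. With $\bar g_{k,t}$ the average gradient on block $t$ of client $k$, define
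$$
Y_k(\omega)=\chi_{k,a_0}\prod_{t=1}^J\frac{u_t^\top\bar g_{k,t}(\theta_t)}{\|a_t-a_0\|+\sigma},\qquad
\mu_{\mathbf P}(\omega)=\frac1K\sum_k\mathbb EY_k(\omega).
$$
For two indices with the same $J$ and anchors, let
$$
|\omega-\omega'|=\max_t\max\{\|\theta_t-\theta_t'\|/\sigma,\ \|u_t-u_t'\|\}.
$$

Put $\Lambda_k=1+\|\theta^{*(k)}-a_0\|/\sigma$. By Lemma 1, each factor of the product has $L^2$ norm at most $C\Lambda_k$. Replacing $\omega$ by $\omega'$ changes it by at most $C\Lambda_k|\omega-\omega'|$ in $L^2$. By (A.7), $\Lambda_k^{2J}\,\mathbb E\chi_{k,a_0}\le C$. Independence of the blocks and telescoping of the product give
$$
\|Y_k(\omega)\|_{L^2}\le C,\qquad \|Y_k(\omega)-Y_k(\omega')\|_{L^2}\le C|\omega-\omega'| . \tag{A.8}
$$

We use the following elementary fact. Let $Z_1,\dots,Z_K$ be independent with $\mathbb EZ_k^2\le v^2$, and clip them at $\pm v\sqrt{K/z}$, where $z>0$. Their clipped average is within $Cv\sqrt{z/K}$ of $K^{-1}\sum_k\mathbb EZ_k$ with probability at least $1-2e^{-z}$. Indeed, clipping changes each mean by at most $v\sqrt{z/K}$, and Bernstein's inequality bounds the fluctuation.

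We chain these estimators, in the spirit of Bartl and Mendelson (2025). For each $j\ge0$, the indices have a $2^{-j}$-net of log-cardinality at most $C(j+1)s$. Let $\omega_j$ be the net point assigned to $\omega$. Estimate the average mean of $Y_k(\omega_0)$, and that of $Y_k(\omega_j)-Y_k(\omega_{j-1})$ for each $j\ge1$, by a clipped average with $v=C2^{-j}$ and $z=C(j+1)s$. Let $\widehat\mu(\omega)$ be the sum of these estimates. It converges because the clipping levels are summable.

By (A.8) and a union bound over levels and pairs of net points, with probability at least $0.99$,
$$
\sup_\omega|\widehat\mu(\omega)-\mu_{\mathbf P}(\omega)|\le\gamma_K:=C\sqrt{s/K}.
$$
By (A.8) and the Arzelà–Ascoli theorem, there is a finite family of compatible models whose moment functions approximate those of every compatible model uniformly within $\gamma_K$. Choose $\mathbf P'$ in this family to minimize $\sup_\omega|\widehat\mu-\mu_{\mathbf P'}|$, and output its center set $\Psi'$. On the preceding event,
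$$
\sup_\omega|\mu_{\mathbf P}(\omega)-\mu_{\mathbf P'}(\omega)|\le3\gamma_K . \tag{A.9}
$$

**Step 3: the moments determine the centers.** Let $\epsilon=\mathsf H(\Psi,\Psi')$. Compatibility gives $\epsilon\le2\varrho\le C\sigma$. Assume $\epsilon>0$. Since (A.9) is symmetric in the two models, we may suppose that some $\psi\in\Psi$ is at distance $\epsilon$ from $\Psi'$.

There are at most $M-1$ other points in $\Psi$. Hence, for some $i\in\{0,\dots,M-1\}$, none has distance from $\psi$ in $(c_0^{i+1}\epsilon,c_0^i\epsilon]$. Take as nodes all points of $\Psi'$ and all points of $\Psi$ farther than $c_0^i\epsilon$ from $\psi$. There are at most $2M-1$ nodes, each at distance at least $c_0^i\epsilon$ from $\psi$. Set $u_t=(\theta_t-\psi)/\|\theta_t-\psi\|$, and choose anchors with $\psi\in B_{a_0}$ and $\theta_t\in B_{a_t}$.

For this index, (1) gives $\mu_{\mathbf P'}(\omega)=0$. Under $\mathbf P$, clients whose centers are nodes also contribute zero. Every other client has its center within $c_0^{i+1}\epsilon$ of $\psi$. For these clients, Lemma 1(c) gives
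$$
u_t^\top G_k(\theta_t)\ge\|\theta_t-\psi\|/(2\kappa)\qquad\text{for every }t .
$$
All contributions are therefore nonnegative.

Keep only the cluster with center $\psi$. Using (C4), (A.7), (A.9) and $\|a_t-a_0\|\le\|\theta_t-\psi\|+2\varrho$, we obtain
$$
\prod_{t=1}^J\min\{1,\|\theta_t-\psi\|/\sigma\}\le C\sqrt{s/K}.
$$
Each factor is at least $c\epsilon/\sigma$ and at most one. Thus $(\epsilon/\sigma)^{2M-1}\le C\sqrt{s/K}$, which is the first bound in the theorem.

Both center sets are $d$-separated. Apart from one nearest point of $\Psi'$, every node is therefore at distance at least $d/2$ from $\psi$. This gives
$$
(\epsilon/\sigma)\min(1,d/\sigma)^{2M-2}\le C\sqrt{s/K},
$$
which is the second bound. $\square$

### Proof of Theorem 3

We use an extrapolation bound three times. Let $F$ be a vector-valued polynomial of degree at most $n$. Take $n+1$ equally spaced nodes $z_0,\dots,z_n$ spanning an interval of length $\ell$, and let $z$ be within $\Lambda\ell$ of every node. Lagrange's formula gives
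$$
F(z)=\sum_{i=0}^nb_iF(z_i),\qquad
\sum_i|b_i|\le\sum_i\frac{(\Lambda n)^n}{i!\,(n-i)!}\le(2e\Lambda)^n . \tag{A.10}
$$
Our polynomials take values in the space of signed measures on a finite set.

**Step 1: a line that meets the constraints of $n+1$ clusters.** Label $n+2$ of the coordinates as $0,1,\dots,n+1$. For $l=1,\dots,n+1$, set
$$
t_l=1+\frac{l-1}n,\qquad w_l=\frac1{t_l+1/2},\qquad \psi_l=\beta(1/4)\,e_l .
$$
In the definition of $P^-$, set coordinate $l$ to zero with probability $w_l$, and leave the other coordinates unchanged. Under $\bar P$, the matrix $\mathbb Exx^\top$ is diagonal, with $\mathbb Ex_0^2=1$ and $\mathbb Ex_l^2=1-w_l/2=t_lw_l$.

For a signed measure $Q$, define
$$
\Gamma_l(Q)=\int(x_l/4-y)\,x\,dQ .
$$
By (A.4), the gradient of $Q$ vanishes at $\psi_l$ exactly when $\Gamma_l(Q)=0$.

The law $S_l=(1+x_ly/4)\bar P$ is regular with center $\psi_l$. For $0\le u\le u_*:=1/\{4(n+1)\}$, the law $A_u=(1+ux_0y)\bar P$ is regular with center $\beta(u)e_0$. Define the signed measure
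$$
D_u=P^--P^++4ux_0\Big(\sum_{l=1}^{n+1}\frac{x_l}{t_l}\Big)P^+ .
$$
It has total mass zero, and $|dD_u/d\bar P|\le4$. Direct calculation gives
$$
\Gamma_l(A_u)=\frac{t_lw_l}4\,e_l-ue_0,\qquad
\Gamma_l(D_u)=-\frac{w_l}4\,e_l+\frac u{t_l}\,e_0 .
$$
Consequently, $Q_{u,l}=A_u+t_lD_u$ has total mass one, density bounded by $10$ in absolute value, and $\Gamma_l(Q_{u,l})=0$.

Apply (A.10) to $t\mapsto(A_u+tD_u)^{\otimes n}$, with nodes $t_l$ and evaluation point $0$. We obtain
$$
A_u^{\otimes n}=\sum_{l=1}^{n+1}b_l\,Q_{u,l}^{\otimes n},\qquad \sum_l|b_l|\le(4e)^n . \tag{A.11}
$$

**Step 2: replacing signed measures by regular laws.** For $0\le v\le1/24$, the measure $S_l+v(Q_{u,l}-S_l)$ has total mass one and density in $[1/4,7/4]$, and $\Gamma_l$ vanishes on it. It is therefore regular with center $\psi_l$.

Its $n$th tensor power is a polynomial in $v$ of degree at most $n$. Use (A.10) to extrapolate from $[0,1/24]$ to $v=1$, and substitute in (A.11). This gives
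$$
A_u^{\otimes n}=\int P^{\otimes n}\,d\nu_u(P),\qquad \|\nu_u\|\le(192e^2)^n . \tag{A.12}
$$
Here $\nu_u$ is a finitely supported signed measure on regular laws with centers in $\{\psi_1,\dots,\psi_{n+1}\}$, and $\|\nu_u\|$ is its total absolute mass.

**Step 3: moving one center.** The map $u\mapsto(A_u^{\otimes n}-A_0^{\otimes n})/u$ is a polynomial of degree less than $n$. Apply (A.10) with nodes in $[u_*/2,u_*]$, and use (A.12) at these nodes and at $0$. For $0<\epsilon\le u_*$, this gives
$$
A_\epsilon^{\otimes n}-A_0^{\otimes n}=\int P^{\otimes n}\,d\nu(P),\qquad
\|\nu\|\le\frac{4\epsilon}{u_*}(768e^3)^n, \tag{A.13}
$$
where $\nu$ is supported on laws of the same kind as in (A.12).

Take $\epsilon=u_*(768e^3)^{-n}/16$, so that $\|\nu\|\le1/4$. Evaluating (A.13) on the whole sample space shows that $\nu$ has total mass zero. Its positive and negative parts $\nu^+,\nu^-$ thus have a common mass $w\le1/8$.

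Let $\Pi_*$ be the uniform prior on $S_1,\dots,S_{n+1}$, and let $[A]$ denote the point mass at a law $A$. Define
$$
\Pi=\tfrac12\big([A_0]+\nu^+\big)+\tfrac{1-w}2\,\Pi_*,\qquad
\Pi'=\tfrac12\big([A_\epsilon]+\nu^-\big)+\tfrac{1-w}2\,\Pi_* .
$$
Both are probability measures. Their center sets are $\{0,\psi_1,\dots,\psi_{n+1}\}$ and $\{\beta(\epsilon)e_0,\psi_1,\dots,\psi_{n+1}\}$. Each has $n+2\le M$ elements and separation at least $1/4$, and every center has mass at least $7/\{16(n+1)\}$. Both priors are therefore admissible.

By (A.13), $Q_\Pi=Q_{\Pi'}$. The center sets are at Hausdorff distance at least $\epsilon$, so Lemma 4 gives $\mathcal R\ge\epsilon/2\ge e^{-Cn}$. $\square$

### Proof of Theorem 4

Constants may depend on $M$. We take $\bar P=P^+$, label one coordinate $0$, and again write $A_u=(1+ux_0y)P^+$.

**Step 1: matching moments.** Let $\pi_0$ be uniform on $M$ equally spaced points spanning $[-1/2,1/2]$. The map from $M$ atoms and $M$ weights to the moments of orders $0,\dots,2M-1$ has a nonsingular Jacobian at $\pi_0$, since that Jacobian is a column-scaled confluent Vandermonde matrix.

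The inverse function theorem gives a smooth curve of $M$-atomic probability measures $\pi_t$. Their moments up to order $2M-2$ equal those of $\pi_0$, and their moment of order $2M-1$ is larger by $t$. Some atom has nonzero velocity at $t=0$. Otherwise, the equations of orders $0,\dots,M-1$ would force the weights to have zero velocity too, contradicting the change in the last moment.

Hence there is $t_0>0$ such that the following hold for $0\le t\le t_0$:

- the atoms lie in $[-1,1]$, and their gaps and weights are at least $1/(2M)$;
- the supports of $\pi_t$ and $\pi_0$ are at Hausdorff distance at least $ct$;
- their $j$th moments differ by at most $Cjt$, for every $j\ge1$.

For $h>0$ with $2Md\le h\le1/3$, let $\Pi_t$ be the law of $A_{hU}$ with $U\sim\pi_t$. It is admissible, and its center set is at Hausdorff distance at least $cht$ from that of $\Pi_0$. The density of $Q_{\Pi_t}$ with respect to the uniform law is
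$$
\mathcal L_t=\int\prod_{i=1}^n(1+hu\,x_{i0}y_i)\,d\pi_t(u).
$$
If $n\le2M-2$, then $\mathcal L_t=\mathcal L_0$. Taking $h=1/3$ and $t=t_0$ in Lemma 4 proves (a).

**Step 2: part (b).** Suppose $nh^2\le1/9$. Since $\pi_0$ has mean zero, Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give $\mathcal L_0\ge e^{-nh^2}$. Products of the signs $x_{i0}y_i$ over distinct subsets are orthonormal under the uniform law. Bounding the Kullback–Leibler divergence by the chi-squared divergence therefore gives
$$
\mathrm{KL}(Q_{\Pi_t}\|Q_{\Pi_0})\le e^{nh^2}\sum_{j\ge2M-1}\binom njh^{2j}(Cjt)^2\le Ct^2(nh^2)^{2M-1}.
$$
Choose $t=c\min\{1,K^{-1/2}(nh^2)^{-(M-1/2)}\}$. Lemma 4 yields
$$
\mathcal R\ge c\min\{h,\ N^{-1/2}(nh^2)^{-(M-1)}\}.
$$
Taking $h=\max\{2Md,\ \tfrac13n^{-1/2}K^{-1/(4M-2)}\}$ proves (b).

**Step 3: part (c).** If $p$ is bounded by a constant, (c) follows from (b) and $nd^2\ge K^{-1/2}$. We may thus assume that $p$ is large.

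The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) gives a set $\mathcal V$ of unit vectors with $q-1$ nonzero entries, all vanishing at coordinate $0$, whose pairwise distances are at least $c$ and which satisfies $\log|\mathcal V|\ge cq\log(p/q)\ge cs$.

Let $\epsilon^2=c_2s/(Kn^2d^2)$ for a small $c_2\le1$, and put $\psi_v=de_0+\epsilon v$. The lower bound on $nd^2$ ensures $\epsilon\sqrt q\le d$, so $|x^\top\psi_v|\le2d$. Let $\Pi_v$ give equal mass to the two laws $\{1\pm y\,\tau(x^\top\psi_v)\}P^+$. They are regular with centers $\pm\psi_v$. Thus $\Pi_v$ is admissible, and the center sets for distinct $v$ are at Hausdorff distance at least $c\epsilon$.

The density of $Q_{\Pi_v}$ is
$$
\mathcal L_v=\frac12\sum_{\pm}\prod_{i=1}^n\{1\pm y_i\tau(x_i^\top\psi_v)\}
=\sum_{|S|\text{ even}}\ \prod_{i\in S}y_i\tau(x_i^\top\psi_v).
$$
By the arithmetic–geometric mean inequality, $\mathcal L_v\ge(1-4d^2)^{n/2}\ge1/2$. Terms with different $S$ are orthogonal, and $\tau$ is $1$-Lipschitz. Telescoping each product gives
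$$
\mathrm{KL}(Q_{\Pi_v}\|Q_{\Pi_{v'}})\le2\sum_{j\ge2}\binom njj^2(2d)^{2j-2}\epsilon^2\|v-v'\|^2\le Cn^2d^2\epsilon^2 .
$$
For $K$ clients, the divergence is at most $Cc_2s$. For small $c_2$ and large $p$, Fano's inequality shows that a uniformly chosen $v$ cannot be identified with probability above $1/2$. By the first part of Lemma 4, an estimator with error below half the distance between center sets would identify it with probability at least $0.89$. Hence $\mathcal R\ge c\epsilon$, which is (c). $\square$

### Proofs of Corollaries 1 and 2

In Corollary 1, the upper bound is Theorem 1. If $1\le n\le c\min(M,\log K)$ with $c$ small, then $n+2\le M\le p$. Theorem 3 gives $\mathcal R\ge K^{-1/8}$, while the assumption on $K$ gives $\varepsilon_N\le K^{-1/4}$.

In Corollary 2, sufficiency is Theorem 2. For necessity, note that $\varepsilon_N\to0$, so Theorem 4(a) excludes $n\le2M-2$ along any subsequence. If $nd^2\to0$ along a subsequence, define $d'\ge d$ by $nd'^2=\max(nd^2,\sqrt{qs/K})$, which tends to zero. Increasing the required separation shrinks the model class. Theorem 4(c), applied with $d'$, therefore gives $\mathcal R/\varepsilon_N\to\infty$ along that subsequence. $\square$
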